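# On the Exact High-Attenuation Limit of Finite-Frequency Sensitivity Shaping for Minimum-Phase Interval Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zhu, Tomizuka and Lee design controllers for interval plants from five linear matrix inequalities (LMIs). These enforce robust stability, $|S|<\rho_s$ on a low band, and $|T|<\rho_t$ on a high band. This paper determines how far that design can be improved as $\rho_s,\rho_t\to0$. The plants are minimum phase, with fixed relative degree and uncertain high-frequency gain. The controllers are linear time-invariant, of unrestricted order. Feasibility is shown to have a sharp threshold in the product $\ln(1/\rho_s)\ln(1/\rho_t)$ divided by the band separation. The threshold depends only on the range of the high-frequency gain, and is given by Slepian's concentration eigenvalue for a disc. The five LMIs fall strictly short of it, even with the best central polynomial. Under an explicit condition on the numerator intervals, their own threshold is computed, and ten LMIs are shown to attain the optimal one.

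## I. Introduction

A feedback loop is commonly required to reject disturbances at low frequencies, attenuate noise at high frequencies, and tolerate errors in the plant coefficients. The generalized KYP lemma [3] and the choice of a central polynomial [4] turn such requirements into convex conditions. Ma et al. [1] combine these tools into five LMIs that avoid enumerating the vertices of an interval plant, and the approach is developed further in [2]. The conditions in [1] are stated as necessary and sufficient, but only sufficiency holds. Indeed, even a stable interval polynomial need not admit a central polynomial of the same degree [5]. Since [1] also proposes minimizing the two attenuation levels, it is natural to ask which levels are possible and how closely the LMIs approach them.

The classical obstructions are the Bode and Poisson integrals [6], [7], and the former is still used to derive finite-frequency peak bounds [8]. Exact results are known for neighboring problems. Khargonekar and Tannenbaum [9] compute optimal gain margins by conformal mapping; see also [10]. Foias, Tannenbaum and Zames [11] apply Sarason's theorem [12] to sensitivity minimization with a delay. High gain is known to stabilize minimum-phase families [13]. To my knowledge, the bandwidth that such a family requires for prescribed attenuation on both bands has not been determined.

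This work determines it asymptotically. Consider a minimum-phase interval plant of fixed relative degree whose high-frequency gain varies by a factor $g>1$. For a fixed band $[0,\omega_l]$ and a band $[\omega_h,\infty)$, the boundary of feasibility as $\rho_s,\rho_t\to0$ is
$$
\ln\frac1{\rho_s}\,\ln\frac1{\rho_t}\sim\frac{\pi^2\tau_*}{4}\,\frac{\omega_h}{\omega_l},
\qquad \lambda(\tau_*)=\frac{4\sqrt g}{(1+\sqrt g)^2},
$$
where $\lambda$ is Slepian's eigenvalue [14]. The five LMIs perform at best as though $g$ were $g^2$. The lower bound holds for controllers of every order. The matching constructions allow the order to grow.

Several ingredients are borrowed. The conformal map, and the associated gap between real and complex gain margins, come from [9]. The relation between Bézout identities and angles of model spaces is classical [15]. The multiplier in Theorem 7 follows the geometric-mean idea of [16]. The contribution is the reduction of the two-band problem to a pair of singular inner functions, and the exact thresholds that result.

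Section II fixes the problem and recalls the required lemmas. Section III derives the limit for all controllers, and Section IV treats the LMIs. Section V evaluates the results on the example of [1], and Section VI concludes.

**Notations:** $H^2$ and $H^\infty$ are the Hardy spaces of the right half-plane $\mathbb C_+$, and $M_f$ is multiplication by $f$ on $H^2$. A function is real if $f(\bar s)=\overline{f(s)}$. A bound on a band $\Omega$ refers to the points $j\omega$, $\omega\in\Omega$. The Bessel function of order zero is $J_0$.

## II. Preliminaries

### A. Problem statement

As in [1], the plant is
$$
P=\frac ba=\frac{b_ks^{n-k}+\dots+b_n}{s^n+a_1s^{n-1}+\dots+a_n},\qquad |a_i-a_i^c|\le a_i^d,\quad |b_i-b_i^c|\le b_i^d,
$$
with $k\ge1$ and nominal polynomials $a^c,b^c$. Assume $0<b_k^d<b_k^c$, and put
$$
\varepsilon=\frac{b_k^d}{b_k^c},\qquad g=\frac{1+\varepsilon}{1-\varepsilon},\qquad r=\frac{\sqrt g-1}{\sqrt g+1}.
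$$
Then $\varepsilon=2r/(1+r^2)>r$, and
$$
\varepsilon(1+v^2)-2v=\frac\varepsilon r(r-v)(1-rv).\tag{1}
$$
The interval plant is *minimum phase* if every numerator $b$ is Hurwitz. Its poles are unrestricted.

A controller is a proper real rational function $K=y/x$. It *meets the specifications* if, for every plant in the box, $ax+by$ is Hurwitz and
$$
S=\frac{ax}{ax+by},\qquad T=\frac{by}{ax+by}
$$
satisfy $|S|<\rho_s$ on $\Omega_s$ and $|T|<\rho_t$ on $\Omega_t$.

### B. Frequency range characterization

Let $\Omega_s=[\omega_0,\omega_l]$ and $\Omega_t=[\omega_h,\kappa\omega_h]$. The plant and the numbers $0\le\omega_0<\omega_l$ and $1<\kappa\le\infty$ are fixed, while $\rho_s$, $\rho_t$ and $\omega_h>\omega_l$ vary. Define $\alpha=\ln(1/\rho_s)$, $\beta=\ln(1/\rho_t)$ and
$$
A=\frac{2\alpha}\pi\int_{\Omega_s}d\omega,\qquad B=\frac{2\beta}\pi\int_{\Omega_t}\frac{d\omega}{\omega^2}.
$$
The governing quantity is
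$$
AB=\frac4{\pi^2}\,\frac{(\omega_l-\omega_0)(1-1/\kappa)}{\omega_h}\,\alpha\beta.\tag{2}
$$

A design method *succeeds below* $\tau_0$ if, for every $\eta>0$, there is $\rho_0>0$ such that it succeeds whenever $\rho_s,\rho_t<\rho_0$ and $AB\le\tau_0-\eta$. *Failing above* $\tau_0$ is defined likewise, with $AB\ge\tau_0+\eta$. If both hold, the method has *threshold* $\tau_0$.

A sequence of specifications is *regular with limit* $\tau\in(0,\infty)$ if $\rho_s,\rho_t\to0$ and $AB\to\tau$. Along such a sequence, $A\to\infty$ and $A/\omega_h\to0$. The sequence index is suppressed throughout.

Finally, let $\lambda(\tau)$ be the squared norm of the integral operator on $L^2(0,1)$ with kernel
$$
\sqrt\tau\,J_0\big(2\sqrt{\tau tt'}\big).\tag{3}
$$
Replacing $t,t'$ by their squares identifies $\lambda(\tau)$ with the top eigenvalue $\lambda_{0,0}(c)$ of [14] at $c=2\sqrt\tau$.

### C. Lemmas used in the sequel

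**Lemma 1** [12]. *Let $\Theta$ be inner, $\mathcal K=H^2\ominus\Theta H^2$, and $z=(1-s)/(1+s)$. If a bounded operator $E$ on $\mathcal K$ commutes with $M_z^*|_{\mathcal K}$, then $E=M_f^*|_{\mathcal K}$ for some $f\in H^\infty$ with $\|f\|_\infty=\|E\|$.*

For a band $\Omega$, put
$$
h_\Omega(s)=\frac2\pi\int_\Omega\frac{s\,d\omega}{s^2+\omega^2}.
$$
Its real part is the harmonic measure of $\pm j\Omega$ in $\mathbb C_+$. The next statements follow from the Poisson inequality and the Herglotz representation, respectively.

**Lemma 2** [17]. *(a) If $u\in H^\infty$ is real, $\|u\|_\infty\le C$, and $|u|\le Ce^{-\gamma}$ on $\Omega$, then $|u|\le Ce^{-\gamma\operatorname{Re}h_\Omega}$ in $\mathbb C_+$.*

*(b) If $q:\mathbb C_+\to\mathbb C_+$ is analytic and extends analytically to $0$, with $q(0)=0$ and $q'(0)>0$, then $q'(0)\operatorname{Re}(1/q(s))\ge\operatorname{Re}(1/s)$.*

**Lemma 3** [3]. *Let $\mathsf A$ be Hurwitz, let $\Pi$ be Hermitian, and put*
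$$
\psi(s)=\begin{bmatrix}(sI-\mathsf A)^{-1}\mathsf B\\1\end{bmatrix},\qquad \mathsf F=\begin{bmatrix}\mathsf A&\mathsf B\\I&0\end{bmatrix}.
$$
*Let $(\Phi,\Psi)$ describe a band as in [1]. Then $\psi^*\Pi\psi<0$ on that band, including $\infty$ if it is unbounded, if and only if*
$$
\mathsf F^*(\Phi\otimes\mathsf P+\Psi\otimes\mathsf Q)\mathsf F+\Pi<0
$$
*for some Hermitian $\mathsf P$ and $\mathsf Q>0$. For the whole axis, take $\Psi=0$.*

## III. Performance limit characterization via prolate spheroidal analysis

Two auxiliary theorems come first. Theorem 1 solves a model problem in which the bands have shrunk to $0$ and $\infty$. Theorem 2 connects it with the actual bands.

**Theorem 1.** *The function $\lambda$ is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$, and $\lambda(\tau)\sim\tau$ as $\tau\to0$. Moreover,*
$$
\min\big\{\|f\|_\infty:\ f\in e^{-\tau s}H^\infty,\ 1-f\in e^{-1/s}H^\infty\big\}=\frac1{\sqrt{1-\lambda(\tau)}},\tag{4}
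$$
*and a real $f$ attains the minimum.*

**Proof of Theorem 1:** Let $\mathcal K_s=H^2\ominus e^{-1/s}H^2$ and $\mathcal K_t=H^2\ominus e^{-\tau s}H^2$. Identify $H^2$ with $L^2(0,\infty)$ by the Laplace transform, so that $\mathcal K_t=L^2(0,\tau)$.

The unitary map $\hat u(s)\mapsto s^{-1}\hat u(1/s)$ sends $e^{-s}H^2$ onto $e^{-1/s}H^2$. It therefore sends $L^2(0,1)$ onto $\mathcal K_s$. Since $s^{-1}e^{-t'/s}$ is the transform of $J_0(2\sqrt{tt'})$, the image of $u\in L^2(0,1)$ is
$$
t\mapsto\int_0^1J_0\big(2\sqrt{tt'}\big)u(t')\,dt'.\tag{5}
$$
Rescaling $t$ shows that $\lambda(\tau)$ is the largest fraction of energy that an element of $\mathcal K_s\setminus\{0\}$ has in $(0,\tau)$.

This maximum is attained, because the operator (3) is compact. The function (5) is entire, so it cannot vanish on an interval. Hence $0<\lambda<1$, and $\lambda$ is strictly increasing. Testing with any fixed element gives $\lambda(\tau)\to1$ as $\tau\to\infty$. Continuity and the behavior at $0$ follow from (3).

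For $u_s\in\mathcal K_s$, the best lower bound on its squared distance from $\mathcal K_t$ is $(1-\lambda(\tau))\|u_s\|^2$. Thus $\mathcal K=\mathcal K_s+\mathcal K_t$ is a closed direct sum. The projection $E$ of $\mathcal K$ onto $\mathcal K_s$ along $\mathcal K_t$ has norm $(1-\lambda(\tau))^{-1/2}$. The two inner functions are coprime, so $\mathcal K=H^2\ominus e^{-\tau s-1/s}H^2$.

The constraints in (4) say that $M_f^*$ vanishes on $\mathcal K_t$ and is the identity on $\mathcal K_s$. Equivalently, $M_f^*|_{\mathcal K}=E$, which gives $\|f\|_\infty\ge\|E\|$. Both summands are invariant under $M_z^*$, so Lemma 1 applies to $E$ and gives equality for some $f$. Averaging $f(s)$ with $\overline{f(\bar s)}$ makes it real. ∎

**Theorem 2.** *Consider a regular sequence with limit $\tau$.*

*(a) Let $u$ be a bounded sequence of real functions in $H^\infty$, with $u(As)\to u_\infty(s)$ locally uniformly in $\mathbb C_+$. If $u=O(\rho_s)$ on $\Omega_s$, then $u_\infty\in e^{-1/s}H^\infty$. If $u=O(\rho_t)$ on $\Omega_t$, then $u_\infty\in e^{-\tau s}H^\infty$.*

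*(b) For every $M>(1-\lambda(\tau))^{-1/2}$, there are stable real rational functions $F$, of relative degree at least $k$, such that*
$$
\|F\|_\infty\le M,\qquad \sup_{\Omega_s}|1-F|=o(\rho_s),\qquad \sup_{\Omega_t}|F|=o(\rho_t),
$$
*and $F\to1$ uniformly on every bounded frequency interval.*

**Proof of Theorem 2:** (a) Since $A\to\infty$ and $A/\omega_h\to0$,
$$
\alpha h_{\Omega_s}(As)\to1/s,\qquad \beta h_{\Omega_t}(As)\to\tau s.
$$
Apply Lemma 2(a) and pass to the limit.

(b) Choose $\tau_1>\tau$ with $(1-\lambda(\tau_1))^{-1/2}\le M$. Theorem 1 gives a real $f$ with
$$
|f(s)|\le Me^{-\tau_1\operatorname{Re}s},\qquad |1-f(s)|\le(1+M)e^{-\operatorname{Re}(1/s)}.
$$
For a small fixed $\eta>0$, form $\Omega_s'$ and $\Omega_t'$ by multiplying the lower band edges by $1-\eta$ and the upper edges by $1+\eta$. With $R=A^{1/4}$, set
$$
p=(1+\eta)\alpha h_{\Omega_s'}+Rh_{[0,R]},\qquad q=(1+\eta)\beta h_{\Omega_t'}.
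$$
Let $A'=\lim_{s\to\infty}sp(s)$ and $B'=q'(0)$. Since $R^2=o(A)$, a sufficiently small $\eta$ ensures that $A'B'\le\tau_1$ eventually.

The function
$$
\phi=\frac{q(A'/p)}{A'B'}
$$
maps $\mathbb C_+$ into itself. Lemma 2(b) gives $\operatorname{Re}(1/\phi)\ge\operatorname{Re}p$. Hence $F_0=f\circ\phi$ satisfies
$$
|1-F_0|\le(1+M)e^{-\operatorname{Re}p},\qquad |F_0|\le Me^{-\operatorname{Re}q(A'/p)}.\tag{6}
$$

Eventually $\Omega_s'\subset[0,R]$. For $\omega>R$, the function $A'/p$ is then analytic at $j\omega$, and its value there is $j\omega'$ with $\omega-R^2/\omega\le\omega'\le\omega$. Because $R/\omega_h\to0$, the point $\omega'$ is interior to $\Omega_t'$ for all $\omega$ in $\Omega_t$ enlarged by the factors $1\pm\eta/2$. By (6), the following bounds hold almost everywhere:

- $|F_0|\le M\rho_t^{1+\eta}$ on a neighborhood of $\pm\Omega_t$;
- $|1-F_0|\le(1+M)\rho_s^{1+\eta}$ on a neighborhood of $\pm\Omega_s$;
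- $|1-F_0|\le(1+M)e^{-R}$ on $(-R,R)$.

For each member of the sequence, replace $F_0$ by a Fejér mean of its power series in $(1-s)/(1+s)$. This is a stable real rational function of norm at most $M$. The Fejér kernel is positive and concentrates at the origin. A mean of sufficiently high order therefore satisfies twice the above bounds on $\Omega_t$, $\Omega_s$ and $[0,R/2]$, respectively.

Finally, multiply by $(1+\delta s)^{-k}$. This does not increase the modulus, and for small $\delta>0$ it changes the function arbitrarily little on the two bounded intervals. The result is the required $F$. ∎

The following controller is used in all constructions. Suppose that $b^c$ is Hurwitz. Let $T_0=n_0/d_0$ have relative degree at least $k$, with $d_0$ Hurwitz, and put $S_0=1-T_0$. Take
$$
x=(d_0-n_0)b^c,\qquad y=n_0(s+1)^n.\tag{7}
$$
Then $y/x$ is proper. For a plant in the box, write $\xi=b_k/b_k^c$ and $\chi=(ax+by)/(d_0b^c(s+1)^n)$. Direct calculation gives
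$$
\chi=(S_0+\xi T_0)\frac b{\xi b^c}+S_0\left[\frac a{(s+1)^n}-\frac b{\xi b^c}\right],\tag{8}
$$
$$
S=\frac{S_0\,a}{\chi\,(s+1)^n},\qquad T=\frac{T_0\,b}{\chi\,b^c}.\tag{9}
$$
The bracket in (8) is stable and is $O(1/(1+|\omega|))$ on the axis, uniformly over the box. Consequently, if $S_0$ is a bounded sequence that tends to zero uniformly on bounded frequency intervals, the last term of (8) tends to zero in $H^\infty$.

This already gives a sharp waterbed bound for a known plant.

**Theorem 3.** *Fix a single minimum-phase plant. Along a regular sequence with limit $\tau$, the infimum of $\|T\|_\infty$ over stabilizing controllers that satisfy both band bounds tends to $(1-\lambda(\tau))^{-1/2}$.*

**Proof of Theorem 3:** Suppose that $\|T\|_\infty\le M$ along a subsequence. By Montel's theorem and Theorem 2(a), some limit of $T(As)$ is admissible in (4). Hence $M\ge(1-\lambda(\tau))^{-1/2}$.

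Conversely, use $T_0=F$ from Theorem 2(b) in (7). Then $\chi\to1$ in $H^\infty$, so the loop is eventually stable. By (9), the band bounds eventually hold and $\|T\|_\infty\le M+o(1)$. ∎

The main result can now be stated.

**Theorem 4.** *Define $\tau_*$ by*
$$
\lambda(\tau_*)=1-r^2=\frac{4\sqrt g}{(1+\sqrt g)^2}.
$$
*For every interval plant of Section II-A, design over all controllers fails above $\tau_*$. If the interval plant is minimum phase, it succeeds below $\tau_*$.*

**Proof of Theorem 4:** *Necessity along regular sequences.* Suppose that the specifications are met. Varying $b_k$ alone shows that
$$
Z=\frac{b_k^ds^{n-k}y}{a^cx+b^cy}
$$
satisfies $1+\delta Z\ne0$ in $\mathbb C_+$ for every $\delta\in[-1,1]$. Thus $Z$ omits $(-\infty,-1]\cup[1,\infty)$. The map $v\mapsto2v/(1+v^2)$ takes the unit disc conformally onto the complement of these rays. Hence $Z=2v/(1+v^2)$ for a real $v\in H^\infty$ with $\|v\|_\infty\le1$.

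Put $U=(s/(s+1))^{n-k}$ and $V=b^c/(b_k^c(s+1)^{n-k})$. For the nominal loop, $VZ=\varepsilon UT$. Therefore
$$
\begin{aligned}
u_t&:=2vV=\varepsilon(1+v^2)UT,\\
u_s&:=\varepsilon(1+v^2)U-2vV=\varepsilon(1+v^2)US.
\end{aligned}\tag{10}
$$
The first expressions bound $u_t,u_s$ in $H^\infty$, independently of the controller. The second expressions give $u_t=O(\rho_t)$ on $\Omega_t$ and $u_s=O(\rho_s)$ on $\Omega_s$.

Along a feasible regular sequence with limit $\tau$, pass to a subsequence on which $v(As)\to v_\infty(s)$. Both $U(As)$ and $V(As)$ tend to $1$. Theorem 2(a) and (1) yield
$$
v_\infty\in e^{-\tau s}H^\infty,\qquad (r-v_\infty)(1-rv_\infty)\in e^{-1/s}H^\infty.
$$
Since $|1-rv_\infty|\ge1-r$, the function $v_\infty/r$ is admissible in (4). Its norm is at most $1/r$, so $\tau\le\tau_*$.

*Sufficiency along regular sequences.* Let $\tau<\tau_*$. Apply Theorem 2(b) with $M<1/r$, and put $v=rF$ and $\theta=rM<1$. In (7), take
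$$
T_0=\frac{2v}{\varepsilon(1+v^2)},\qquad S_0=\frac{(1-F)(1-rv)}{1+v^2}.\tag{11}
$$
These sum to $1$ by (1). Writing $\xi=1+\varepsilon\cos\varphi$ gives
$$
S_0+\xi T_0=\frac{(1+e^{j\varphi}v)(1+e^{-j\varphi}v)}{1+v^2},\tag{12}
$$
whose modulus is at least $(1-\theta)^2/2$.

By the minimum-phase assumption and compactness, $|b/(\xi b^c)|$ is bounded away from zero on the closed half-plane, uniformly over the box. By (8), the same is eventually true of $|\chi|$. Every closed loop is then stable, and (9) gives both band bounds.

*Passage to the threshold.* Suppose that design fails along a sequence with $\rho_s,\rho_t\to0$ and $AB\le\tau_*-\eta$. Lowering $\rho_t$ makes $AB=\tau_*-\eta$ and preserves failure. This contradicts sufficiency.

Suppose instead that design succeeds along a sequence with $\rho_s,\rho_t\to0$ and $AB\ge\tau_*+\eta$. If $\omega_h$ were bounded on a subsequence, Lemma 2(a) would give $u_s(1),u_t(1)\to0$ there. However, (10) gives $u_s(1)+u_t(1)\ge\varepsilon U(1)>0$. Hence $\omega_h\to\infty$.

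The value $D$ of $\alpha\beta$ that makes $AB=\tau_*+\eta$ therefore tends to infinity. Replace the smaller of $\alpha,\beta$ by $D_1=\min(\alpha,\beta,\sqrt D)$, and the larger by $D/D_1$. This relaxes the specifications and produces a feasible regular sequence, which contradicts necessity. ∎

**Remark 1.** The one-point Poisson argument of [7] does not reach (4). For an admissible real $f$ of norm $M$, put $v=f/M$ and $u=(M^{-1}-v)/(1-v/M)$. Both have modulus at most $e^{-\sqrt\tau}$ at $s=\tau^{-1/2}$. The identity $M^{-1}=(u+v)/(1+uv)$ then gives $M\ge\cosh\sqrt\tau$. By Slepian's asymptotics [14], the true minimum is $e^{(2+o(1))\sqrt\tau}$ as $\tau\to\infty$, which is asymptotically twice as large in decibels.

**Remark 2.** If some plant in the box has a zero $s_0\in\mathbb C_+$, the specifications are infeasible for all sufficiently small $\rho_s$. To see this, center (10) at such a plant with $b_k$ interior to its interval, using a smaller deviation. As $\rho_s\to0$, a limit of $v$ would satisfy $\varepsilon(1+v^2)U=2vV$, so $v(s_0)=\pm j$. This is impossible for a real function of norm at most $1$.

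## IV. Conservatism characterization of the LMI conditions

Let $d_c$ be a Hurwitz polynomial of degree $n+\deg x$, not necessarily monic, and put $G=(a^cx+b^cy)/d_c$. Let $e_i$ run through the *denominator terms* $a_i^ds^{n-i}x/d_c$ and the *numerator terms* $b_i^ds^{n-i}y/d_c$ with nonzero deviation. For constant scalings $t_i>0$, write
$$
\Sigma_1=\sum t_i,\qquad \Sigma_2=\sum|e_i|^2/t_i.
$$

By a Schur complement and Lemma 3, the stability LMI of [1, Theorem 3] is feasible exactly when some scalings satisfy
$$
\Sigma_1+\Sigma_2<2\operatorname{Re}G,\qquad \omega\in[0,\infty].\tag{13}
$$
Here $t_i$ is the diagonal scaling of [1] multiplied by the squared deviation. A coefficient with zero deviation is handled by taking its diagonal scaling large. Positivity of the Lyapunov matrix is automatic because $d_c$ is Hurwitz.

Likewise, each of the four LMIs of [1, Theorems 6 and 7] is equivalent to
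$$
\Sigma_1<\gamma,\qquad |H|^2<(\gamma-\Sigma_1)(\gamma-\Sigma_2)\tag{14}
$$
on its band, with its own scalings and the following data.

| $H$ | $\gamma$ | Band | Terms |
|---|---|---|---|
| $1-G$ | $\delta_s$ | $\Omega_s$ | all |
| $1-G$ | $\delta_t$ | $\Omega_t$ | all |
| $a^cx/d_c$ | $(1-\delta_s)\rho_s$ | $\Omega_s$ | denominator |
| $b^cy/d_c$ | $(1-\delta_t)\rho_t$ | $\Omega_t$ | numerator |

Two misprints in [1] are corrected here: each of the last two LMIs has a single scaling matrix, and the last uses $Y$ in place of $X$.

The *five-LMI method* succeeds if these conditions hold for some controller of any order, some $d_c$, and some $\delta_s,\delta_t\in(0,1)$. The *ten-LMI method* imposes them on each of the two faces $b_k=b_k^c\pm b_k^d$, with the same controller, $d_c$, $\delta_s$ and $\delta_t$. On a face, $G$ and $H$ are formed from the center of that face.

Success of the first method implies the specifications [1]. The same holds for the second, because the positive-real and modulus bounds being certified are convex in the plant coefficients. For both methods, success survives an increase of $\rho_s$ or $\rho_t$. The last step in the proof of Theorem 4 therefore applies, and only regular sequences need to be considered.

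Let $\Lambda$ be a ratio of Hurwitz polynomials of equal degree. Multiply $x,y$ in (7) by its numerator, and let $d_c$ be $d_0b^c(s+1)^n$ times its denominator. A common constant makes $x$ monic, and
$$
\frac x{d_c}=\frac{\Lambda S_0}{(s+1)^n},\qquad \frac y{d_c}=\frac{\Lambda T_0}{b^c}.\tag{15}
$$
For such designs, only one inequality has to be checked.

**Theorem 5.** *Along a regular sequence, suppose that:*

- *$\Lambda$ and $T_0$ in (15) are bounded in $H^\infty$;*
- *$S_0=o(\rho_s)$ on $\Omega_s$, $T_0=o(\rho_t)$ on $\Omega_t$, and $S_0\to0$ uniformly on bounded frequency intervals;*
- *for the box or one of the two faces, (13) without its denominator terms eventually holds with fixed scalings and a fixed positive margin.*

*Then all five LMIs for that box or face eventually hold with central polynomial $d_c/\nu$. Here $\nu>0$ is any sufficiently small constant, and $\delta_s=\delta_t$ is then any constant sufficiently close to $1$.*

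**Proof of Theorem 5:** Each denominator term is $\Lambda S_0$ times a fixed stable strictly proper function, so it tends to zero uniformly. Assigning these terms small fixed scalings preserves a positive margin in (13).

Replace $d_c$ by $d_c/\nu$ and $t_i$ by $\nu t_i$. This multiplies $G,\Sigma_1,\Sigma_2$ by $\nu$ and preserves (13). Moreover,
$$
(1-\nu\Sigma_1)(1-\nu\Sigma_2)-|1-\nu G|^2\ge\nu(2\operatorname{Re}G-\Sigma_1-\Sigma_2)-\nu^2|G|^2.
$$
All these quantities are bounded, so the right side has a fixed positive lower bound for small $\nu$. The first two instances of (14) follow for fixed $\delta_s=\delta_t$ close to $1$.

In the third instance, $H$ and all $e_i$ are $o(\rho_s)$ on the band. Taking every $t_i=\gamma/(2n)$ proves (14) eventually. The fourth instance is identical, with $\rho_t$. ∎

For the rest of this section, the interval plant is minimum phase. Let $\mathcal I=\{i:b_i^d>0\}$ and $N_i=b_i^ds^{n-i}/b^c$. Then $N_k(\infty)=\varepsilon$, and every other $N_i$ is strictly proper. Define the compact convex set
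$$
\mathcal W=\Big\{w\in(0,\infty)^{\mathcal I}:\ \sum w_i\le1,\quad \sup_\omega\sum\frac{|N_i(j\omega)|^2}{w_i}\le1\Big\}.
$$
The *numerator condition* is that some $w\in\mathcal W$ has $\sum w_i<1$. When it holds, put $\bar w=\max_{\mathcal W}w_k$, which lies in $(\varepsilon^2,1]$. If $b_k$ is the only uncertain numerator coefficient, the condition holds and $\bar w=1$.

**Theorem 6.** *For a minimum-phase interval plant, the five-LMI method fails above*
$$
\lambda^{-1}(1-\varepsilon^2)=\lambda^{-1}\!\left(\frac{4g}{(1+g)^2}\right)<\tau_*.
$$
*Under the numerator condition, it has the threshold $\tau_5$ given by*
$$
\lambda(\tau_5)=1-\varepsilon^2/\bar w.
$$

**Proof of Theorem 6:** *Necessity.* Suppose that the method succeeds along a regular sequence with limit $\tau$. Put $w_i=t_i/\Sigma_1$ in (13). Then
$$
\sum|e_i|^2/w_i<2\Sigma_1\operatorname{Re}G-\Sigma_1^2\le|G|^2.
$$
For a numerator term, $e_i/G=TN_i$, where $T$ is nominal. Dropping the denominator terms gives
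$$
\sum_{i\in\mathcal I}|TN_i|^2/w_i\le1,\qquad \sum_{i\in\mathcal I}w_i\le1.\tag{16}
$$
By the maximum principle, the first inequality holds throughout $\mathbb C_+$.

In particular, $TN_k$ and $SN_k=N_k-TN_k$ are bounded sequences. Lemma 2(a) gives $SN_k\to0$, and hence $T\to1$, at each fixed point of $\mathbb C_+$. Pass to a subsequence with $w\to w^\infty$. Taking limits in (16), and then approaching the axis, shows that $w^\infty\in\mathcal W$.

Since $N_k(As)\to\varepsilon$, Theorem 2(a) shows that a limit of $(TN_k)(As)/\varepsilon$ is admissible in (4). By (16), its norm is at most $\sqrt{w_k^\infty}/\varepsilon$. Therefore
$$
\lambda(\tau)\le1-\varepsilon^2/w_k^\infty,
$$
which proves both failure statements.

*Sufficiency.* Let $\tau<\tau_5$. Move a maximizer of $w_k$ slightly toward a point of $\mathcal W$ with sum below $1$, and then scale it up slightly. This gives $w$, and a number $M$, with
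$$
\sum w_i<1,\qquad \sup_\omega\sum\frac{|N_i|^2}{w_i}<1,\qquad \frac1{\sqrt{1-\lambda(\tau)}}<M<\frac{\sqrt{w_k}}\varepsilon.
$$
Take $T_0=F$ from Theorem 2(b), $\Lambda=1$, and $t_i=w_i$. By (8), $G\to1$ uniformly. The numerator terms give
$$
\Sigma_2=|F|^2\sum|N_i|^2/w_i.
$$
Beyond a sufficiently large fixed frequency, this is bounded by a constant below $1$, because $M^2\varepsilon^2/w_k<1$. Below that frequency the same eventually holds, because $F\to1$. Thus (13) has a fixed margin, and Theorem 5 applies. ∎

Treating one coefficient by its endpoints removes the entire loss.

**Theorem 7.** *For a minimum-phase interval plant satisfying the numerator condition, the ten-LMI method has the optimal threshold $\tau_*$.*

**Proof of Theorem 7:** Failure above $\tau_*$ follows from Theorem 4. For a regular sequence with limit $\tau<\tau_*$, use $v,\theta,S_0,T_0$ from (11). Put
$$
c_0=\frac{1+r^2}{1-r^2},\qquad m_0=\frac{1-\theta}{1+\theta},
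$$
and fix $\sigma\in(0,1)$ with $c_0\sigma<m_0$.

Choose $w\in\mathcal W$ with $\sum w_i<1$, and let $\mathcal I'=\mathcal I\setminus\{k\}$. Since $w_k+|N_k|^2/w_k\ge2|N_k|$,
$$
\sum_{i\in\mathcal I'}\Big(w_i+\frac{|N_i|^2}{w_i}\Big)<2\operatorname{Re}(1\pm N_k)
$$
on the axis, with margin at least $1-\sum_{\mathcal I}w_i$.

Let $\mu(s)=\sigma+(1-\sigma)s/(s+L)$. As $L\to\infty$, uniformly on the axis,
$$
\mu N_i=\sigma N_i+O(1/L)\quad(i\in\mathcal I'),
$$
$$
\mu(1\pm N_k)=\sigma(1\pm N_k)+(\mu-\sigma)(1\pm\varepsilon)+O(1/L).
$$
Also $\operatorname{Re}(\mu-\sigma)\ge0$. Hence $L$ can be fixed so that, with a positive margin,
$$
\sum_{i\in\mathcal I'}\Big(\sigma w_i+\frac{|\mu N_i|^2}{\sigma w_i}\Big)<2\operatorname{Re}\big[\mu(1\pm N_k)\big].\tag{17}
$$

In (15), take $\Lambda=\mu(1+v^2)/(1-v^2)$. It is biproper, stable and stably invertible, and it is uniformly bounded. By (8) and (12), the two faces have
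$$
G_\pm=\mu\,\frac{1\pm N_k}{1\pm\varepsilon}\,\frac{1\pm v}{1\mp v}+o(1),\qquad e_i=\Lambda T_0N_i\quad(i\in\mathcal I').
$$
Choose $t_i=c_0\sigma w_i$, so that $\Sigma_1<m_0$.

The factor $(1\pm v)/(1\mp v)$ has real part at least $m_0$ and modulus at most $1/m_0$. The other factors of $G_\pm$ are fixed and tend to $1$ at infinity, while $N_i(\infty)=0$ for $i\in\mathcal I'$. Thus, beyond a fixed frequency, eventually
$$
2\operatorname{Re}G_\pm\ge\tfrac32m_0,\qquad \Sigma_2\le\tfrac14m_0.
$$
Below that frequency, $v\to r$ and $T_0\to1$ uniformly. There $G_\pm\to c_0\mu(1\pm N_k)$ and $e_i\to c_0\mu N_i$, so the two sides of (13) converge to $c_0$ times those of (17).

Both faces therefore satisfy the hypotheses of Theorem 5. Choose $\nu$ and $\delta_s=\delta_t$ suitable for both. ∎

**Remark 3.** The loss of the five LMIs is unbounded even for first-order plants $b_1/(s+a_1)$. Here $\bar w=1$. Since $\lambda(\tau)\sim\tau$ at zero, $\tau_*\sim4/\sqrt g$ and $\tau_5\sim4/g$ as $g\to\infty$. The ratio of the required values of $\omega_h$ is therefore $\tau_*/\tau_5\sim\sqrt g$.

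## V. Illustrative example

The example of [1] has the nominal plant
$$
P(s)=\frac{8s+4}{s^2+3s-10},
$$
with deviations of $20\%$ in all four coefficients. It is minimum phase, with $\varepsilon=1/5$ and $g=3/2$. Keep its low band $[0.01,0.1]$ and the shape $[\omega_h,5\omega_h]$ of its high band. Then (2) gives $AB\approx0.02918\,\alpha\beta/\omega_h$.

The frequency inequality defining $\mathcal W$ is
$$
\frac{0.04}{w_1}\,64\omega^2+\frac{0.04}{w_2}\,16\le64\omega^2+16.
$$
It holds for all $\omega$ exactly when $w_1,w_2\ge0.04$. The numerator condition is satisfied with $\bar w=0.96$, and
$$
\lambda(\tau_5)=\frac{23}{24},\qquad \lambda(\tau_*)=1-(5-2\sqrt6)^2\approx0.98979.
$$
Numerical evaluation of $\lambda$ gives the rounded values below. No proof depends on them.

| Method or bound | Limit on $AB$ | Corresponding $\omega_h/(\alpha\beta)$ |
|---|---|---|
| Five LMIs of [1], best order and $d_c$ | 3.38 | 0.0086 |
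| Ten LMIs | 5.16 | 0.0057 |
| All controllers | 5.16 | 0.0057 |
| Poisson bound $\cosh\sqrt\tau\le1/r$ (not attainable) | 8.90 | 0.0033 |

In the high-attenuation limit, the five LMIs need $\omega_h$ to be about $52\%$ larger than necessary. Equivalently, for $\rho_s=\rho_t$ and $\omega_h\to\infty$, their best attenuation in decibels can be increased by about $23\%$, and no further. These figures do not describe the $-3$ dB specifications simulated in [1].

## VI. Conclusion

For minimum-phase interval plants of fixed relative degree and uncertain high-frequency gain, two-band sensitivity shaping has a sharp high-attenuation threshold, determined by the gain ratio through a prolate spheroidal eigenvalue. The five LMIs of [1] do not attain it. Under the numerator condition, their loss is known exactly, and imposing them on two faces of the coefficient box removes it. The results are asymptotic. No convergence rate or bound on the required controller order is claimed.
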